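\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}

\title{Tight Approximation Ratios for Budget Constrained Problems with Bounded Upgrades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an \emph{upgradeable} problem, the weight of an element $e$ can be changed from $l_e$ to a better value $h_e$ at cost $c_e$, subject to a total budget $B$. We ask how much approximability can be lost by making a linear optimization problem upgradeable, when upgrades are bounded: $l_e$ lies between $h_e$ and $\sigma h_e$ for a fixed $\sigma$, where $\sigma>1$ for minimization and $0\le\sigma<1$ for maximization.
\begin{enumerate}
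\item {\em General problems.}
If a problem is polynomially solvable for nonnegative weights, its upgradeable version has a polynomial time $\frac{1+\sqrt\sigma}{2}$-approximation that respects the budget. For some such problem, every better constant is NP-hard. We also determine the optimal ratio when the original problem is solved only approximately and the budget may be exceeded. For minimization with black-box access to a solver, logarithmically many calls reach $\frac{1+\sqrt\sigma}{2}$ under uniform costs. Under arbitrary costs and for large $\sigma$, the number of calls needed on $m$ elements is $m^{\Theta(\sqrt\sigma)}$, up to a logarithmic factor.
\item {\em Cuts, covers and independent sets.}
Under the Small Set Expansion Hypothesis, $\frac{1+\sqrt\sigma}{2}$ is the exact approximation threshold of upgradeable directed minimum $s$--$t$ cut, bipartite vertex cover and bipartite independent set.
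\end{enumerate}
\end{abstract}

\section{Introduction}

An upgradeable problem asks for two decisions at once: which elements of a network to improve within a budget, and which tree, path or cut to use afterwards. Saharoy and Sen \cite{SS} studied spanning trees and paths in a DAG in this model. Their first algorithm solves the ordinary problem twice, with the old weights and with the new ones, and obtains a $\frac12$-approximation for maximum spanning trees with uniform costs. They remark that combining solvers in this way, even approximate ones, should be useful for other problems. For minimum spanning trees, the parametric search of Drangmeister et al.\ \cite{DKMNR} also uses only an ordinary solver. It loses a factor $1+\frac1\gamma$ in the weight and a factor $1+\gamma$ in the budget.

Both guarantees allow one upgrade to change a weight by an arbitrary factor. Often the factor is known: a faster link halves a delay, or a second cable doubles a capacity. This suggests the following question.
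\begin{quote}
\emph{If we can solve a problem, and each upgrade changes a weight by a bounded factor, how well can we solve the upgradeable problem?}
\end{quote}
We answer it exactly. When upgrades at most double the weights of a maximization problem, the best general ratio is $0.853\ldots$ When they at most halve the weights of a minimization problem, it is $1.207\ldots$ The two guarantees above turn out to be the opposite limits of one formula.

\medskip\noindent{\bf Remark} As in \cite{SS}, the word \emph{improvable} covers changes of weight in either direction. In a cut problem, for example, an improvement lowers a capacity.

\subsection{Other Related Work}

The closest algorithmic work is by Kulik, Shachnai and Tamir \cite{KST}. For budgeted maximization over downward closed families, they use Lagrangian relaxation to turn an $r$-approximation into an $(\frac r{r+1}-\epsilon)$-approximation. Doron-Arad and Shachnai \cite{DS} showed that the resulting ratio $\frac12$ is optimal for budgeted bipartite independent set, under the Small Set Expansion Hypothesis (SSEH). These results correspond to our endpoint $\sigma=0$. Mestre \cite{Mestre} proved a black-box lower bound for Lagrangian relaxation in partial covering.

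Improvable minimum $s$--$t$ cut with $h_e=0$ is the discrete form of Phillips's network inhibition problem \cite{Phillips}. Burch et al.\ \cite{Burch} gave an algorithm for it that loses either in the budget or in the objective. Chestnut and Zenklusen \cite{CZ} showed that it inherits the hardness of densest $k$-subgraph when the budget is strict. Cong and Tian \cite{CT} study Lagrangian relaxation for the interdiction of general linear minimization problems. For bounded upgrades and a strict budget, the only general minimization guarantee we know of is the trivial one, which buys nothing and loses a factor $\sigma$.

Budgeted spanning tree, matroid and path problems have approximation schemes that exploit their structure \cite{RG,DSS,SS}. Our lower bounds show that such schemes cannot follow from polynomial solvability alone.

\subsection{Our Contributions}

Suppose that the original problem has an $r$-approximation for nonnegative weights, and that we may spend $\beta B$, where $\beta\ge1$. Ratios are at least $1$ for minimization and at most $1$ for maximization. Throughout, $\sigma,r,\beta$ are fixed rationals. Put $\rho=\sqrt\sigma$ and $\kappa=\frac{\rho-1}{\rho+1}$, and define
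\begin{equation}\label{eq:alpha}
\alpha^*=
\begin{cases}
\left(\dfrac1r-\dfrac\kappa\beta\right)^{-1}&\text{if }(r-\beta)\rho\le\beta,\\[2ex]
\beta+(r-\beta)\sigma&\text{otherwise.}
\end{cases}
\end{equation}
The second case occurs only for minimization with $r>\beta$. For $r=\beta=1$ we get $\alpha^*=\frac{1+\sqrt\sigma}2$. For $\sigma=0$ and $\beta=1$ we get $\frac r{r+1}$. For $r=1$ and $\sigma\to\infty$ we get $\frac1{\alpha^*}+\frac1\beta=1$, the trade-off of \cite{DKMNR}.

We attain $\alpha^*$ in polynomial time (Theorems \ref{thm:basic} and \ref{thm:arb}), except that for maximization with $r<1$ and arbitrary costs we attain $\alpha^*-\epsilon$. The ingredients are standard: Lagrangian search as in \cite{RG,DKMNR,KST}, and partial enumeration as in \cite{KMN}. What is new is the exact ratio and the matching lower bounds.

No better constant is possible, even with uniform costs and $l_e=\sigma h_e$ for all $e$ (Theorem \ref{thm:hard}). This holds unconditionally for black-box algorithms, and for an explicit problem unless $\mathrm P=\mathrm{NP}$. We pass from one to the other by list decoding, an idea of Dobzinski and Vondr\'ak \cite{DV}. For minimization with $r=\beta=1$, the exponent of the enumeration is optimal up to a constant factor (Theorem \ref{thm:calls}). Finally, for $r=1$, the ratio $\alpha^*$ is optimal for three classical graph problems under SSEH (Theorem \ref{thm:cut}).

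\subsection{Organization of the paper}

Section \ref{sec:gen} defines the general problem and proves the lower bound on the ratio. Section \ref{sec:uni} treats uniform costs, Section \ref{sec:arb} arbitrary costs, and Section \ref{sec:ext} multistage improvements. Section \ref{sec:cut} treats the graph problems.

\section{The optimal ratio for general improvable problems}\label{sec:gen}

Let $E$ be a set of $m$ elements and let $\F\subseteq2^E$ be a nonempty family of feasible sets. We are given nonnegative integers $l_e,h_e,c_e$ for $e\in E$, and a nonnegative integer budget $B$. Rational weights are scaled to integers. We assume
\[
h_e\le l_e\le\sigma h_e\ \ \text{(minimization)},\qquad
\sigma h_e\le l_e\le h_e\ \ \text{(maximization)}.
\]
In both cases the \emph{gain} $g_e=|l_e-h_e|$ is at most $|\sigma-1|h_e$. A \emph{solution} is a pair $(X,S)$ with $S\subseteq X\in\F$. Its \emph{value} is $h(S)+l(X\setminus S)$ and its \emph{cost} is $c(S)$. Let $\OPT$ be the best value of a solution of cost at most $B$.

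Put $\eta=1$ for minimization and $\eta=-1$ for maximization. Thus $a$ is \emph{better} than $b$ if $\eta a<\eta b$. An $(\alpha,\beta)$-approximation returns a solution of cost at most $\beta B$ whose value $v$ satisfies $\eta v\le\eta\alpha\OPT$. An \emph{$r$-oracle} takes rational weights $w\ge0$ and returns $X\in\F$ with $\eta w(X)\le\eta r\,w(X')$ for all $X'\in\F$. A \emph{black-box} algorithm accesses $\F$ only through such an oracle. We write $\Lambda=\log(2+l(E)+h(E)+c(E))$.

One function governs both the lower and the upper bound. It describes the effect on the value of keeping only a $1/x$ fraction of the upgrades:
\[
\varphi(x)=1\quad(0\le x\le1),\qquad
\varphi(x)=1+(\sigma-1)\Bigl(1-\frac1x\Bigr)\quad(x\ge1).
\]
It is positive and continuous. Expanding and using $\sigma-1=\kappa(\rho+1)^2$ gives
\begin{equation}\label{eq:id}
(1-\kappa x)\,\varphi(x)=1-\kappa\,\frac{(\rho x-\rho-1)^2}{x}\qquad(x\ge1).
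\end{equation}
Note that $\eta\kappa>0$, $\alpha^*>0$ and $\eta\alpha^*>\eta r$. In the second case of \eqref{eq:alpha}, $\alpha^*=r\varphi(r/\beta)$.

\begin{theorem}\label{thm:hard}
Let $\alpha>0$ be a constant better than $\alpha^*$. The following hold even if $c_e=1$ and $l_e=\sigma h_e$ for all $e$.
\begin{enumerate}
\item[(a)] A randomized black-box algorithm that finds an $(\alpha,\beta)$-approximation with probability at least $\frac12$ needs $2^{\Omega(\sqrt m)}$ calls to an $r$-oracle in the worst case.
\item[(b)] There is an explicit problem with a polynomial time $r$-oracle whose improvable version is NP-hard to $(\alpha,\beta)$-approximate.
\end{enumerate}
\end{theorem}

The hard instances have two sides. Sets on the first side are cheap to upgrade but have poor weight. Sets on the second side would have good weight, but are too expensive to upgrade fully. Only a set that mixes the sides does well.

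\begin{definition}
Let $p,\delta\in(0,1)$, $p_1=1-p$ and $p_2=p$. Let $E$ be partitioned into $E_1,E_2$, and let $N_1\le\delta N_2$ be positive integers. For $X\subseteq E$ put $y_i=|X\cap E_i|/N_i$. We call $X$ \emph{mixed} if $|y_i-p_i/r|\le\delta$ for $i=1,2$. For minimization, $X$ is \emph{pure} if $\max(y_1,y_2)\ge1-\delta$. For maximization, $X$ is \emph{pure} if $\max(y_1,y_2)\le1$ and $\min(y_1,y_2)\le\delta$.
\end{definition}

\begin{lemma}\label{lem:gap}
For every $\alpha>0$ better than $\alpha^*$ there are a dyadic $p$ and a rational $\delta$ with the following property. From $E_1,E_2,N_1,N_2$ alone we can compute, in polynomial time, weights with $l=\sigma h$ and a budget $B$ such that, under unit costs, if $\F$ contains a mixed set then no $(\alpha,\beta)$-approximate solution uses a pure set.
\end{lemma}
\begin{proof}
For $p\in(0,1]$ put $x=r/(\beta p)$ and
\[
R(p)=\frac{r}{1-p+p/\varphi(x)} .
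\]
In the second case of \eqref{eq:alpha}, $R(1)=\alpha^*$. In the first case with $\rho>0$, take $p=\frac{r\rho}{\beta(\rho+1)}\le1$. Then $\rho x=\rho+1$, so $1/\varphi(x)=1-\kappa x$ by \eqref{eq:id}, and $R(p)=r/(1-\kappa r/\beta)=\alpha^*$. If $\rho=0$, then $R(p)\to r/(1+r/\beta)=\alpha^*$ as $p\to0$. By continuity, in every case we can fix a dyadic $p\in(0,1)$ such that $\alpha$ is better than $R(p)$.

Write $f=\varphi(x)$. Set $h_e=f/N_1$ on $E_1$, $h_e=1/N_2$ on $E_2$, and
\[
B=\lceil(p_1/r+\delta)N_1+(p_2/r+\delta)N_2\rceil .
\]
Since $1\le N_1\le\delta N_2$, we have $\beta B/N_2=1/x+O(\delta)$. Here and below the hidden constants depend only on $\sigma,r,\beta,p$. A mixed set can be fully upgraded within $B$, and then has value $(p_1f+p_2)/r\pm O(\delta)=f/R(p)\pm O(\delta)$.

Now take any solution of cost at most $\beta B$. Its elements in $E_1$ contribute a value no better than $y_1f$. Its elements in $E_2$ contribute a value no better than
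\[
y_2+(\sigma-1)\max\{0,\;y_2-\beta B/N_2\}.
\]
This expression is nondecreasing and Lipschitz in $y_2$. It equals $0$ at $y_2=0$ and $f\pm O(\delta)$ at $y_2=1$. So on a pure set the value is at least $f-O(\delta)$ for minimization, and at most $f+O(\delta)$ for maximization. Since $\alpha$ is better than $R(p)$, a small enough $\delta$ proves the lemma.
\end{proof}

To hide a mixed set from the oracle we use list decoding of Reed--Solomon codes.

\begin{theorem}[Sudan \cite{Sudan}]\label{thm:sudan}
Let $K$ be a prime field and let $Y\subseteq K\times K$ have $N$ points. At most $\sqrt{N/d}$ polynomials of degree less than $d$ have graphs containing more than $2\sqrt{dN}$ points of $Y$. They can be listed deterministically in time polynomial in $N$, $d$ and $|K|$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take $p,\delta$ from Lemma \ref{lem:gap} and put $\zeta=\delta\min(1,r)$. For a parameter $d$, let $N_1=Md$, $N_2=M^2d$, and
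\[
n_i=(p_i/r+\zeta)N_i\ \ \text{(minimization)},\qquad
n_i=(1-\zeta)p_iN_i/r\ \ \text{(maximization)}.
\]
The integer constant $M\ge4/\zeta^2$ is chosen so that $n_i$ and $\zeta N_i$ are integers and $n_i\ge d$. Let $K$ be a prime field of size $\Theta(d)$, larger than $N_2,n_1,n_2$. Let $E_1,E_2$ be disjoint copies of $K\times K$, so that $m=\Theta(d^2)$.

Let $\F_0$ consist of the sets that, for some $i$, have exactly $N_i$ elements in $E_i$, and on the other side $E_j$ have no elements (minimization) or exactly $\zeta N_j$ elements (maximization). All these sets are pure, and a best one for given weights is found by sorting. For $z\in\{0,1\}^d$ let $P_z$ be the polynomial with coefficient vector $z$. Let $X_z$ contain the points $(u,P_z(u))$, $u=1,\dots,n_i$, of each $E_i$. The sets $X_z$ are distinct and mixed.

Given $w\ge0$, let $Y_i$ be the $N_i$ lightest elements of $E_i$ for minimization and the $N_i$ heaviest for maximization, with fixed tie-breaking. Call $z$ \emph{close} to $w$ if $|X_z\cap Y_i|>\zeta N_i$ for some $i$. As $\zeta N_i\ge2\sqrt{dN_i}$, Theorem \ref{thm:sudan} shows that at most $2M$ strings are close, and lists them in polynomial time.

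We claim that if $z$ is not close, a best set $Y\in\F_0$ satisfies
\begin{equation}\label{eq:hide}
\eta\,w(Y)\le\eta\,r\,w(X_z).
\end{equation}
For minimization, $X_z$ has at least $p_iN_i/r$ elements in $E_i\setminus Y_i$, each of weight at least $w(Y_i)/N_i$. Hence $r\,w(X_z)\ge p_1w(Y_1)+p_2w(Y_2)\ge w(Y)$.

For maximization, write $w(Y_i)=a_i+b_i$, where $a_i$ is the weight of the $\zeta N_i$ heaviest elements. Then $w(X_z\cap Y_i)\le a_i$, and every element of $E_i\setminus Y_i$ weighs at most $b_i/((1-\zeta)N_i)$. So $w(X_z\cap E_i)\le a_i+p_ib_i/r$. As $r\le1$, we get $r\,w(X_z)\le a_1+a_2+\max(b_1,b_2)=w(Y)$. This proves \eqref{eq:hide}.

(a) Let $\F=\F_0\cup\{X_z\}$ for a uniformly random $z$, with the weights and budget of Lemma \ref{lem:gap}. The oracle returns an optimum of $\F$ if $z$ is close to the query. Otherwise it returns a best set of $\F_0$, chosen independently of $z$. By \eqref{eq:hide} this is an $r$-oracle.

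Fix the random bits of an algorithm making at most $T$ calls, and consider its run when all answers come from $\F_0$. At most $2MT$ strings are close to one of these queries. For every other $z$ the actual run is this run, whose output uses $X_z$ for at most one $z$. By Lemma \ref{lem:gap}, success requires using $X_z$. The success probability is therefore at most $(2MT+1)/2^d$.

(b) To a Boolean formula on $d$ variables associate the family $\F_0\cup\{X_z: z\text{ satisfies the formula}\}$. Given $w$, list the close strings, keep those that satisfy the formula, and return the best among their sets and $Y$. By \eqref{eq:hide} this is a polynomial time $r$-oracle. If the formula is unsatisfiable, all feasible sets are pure. If it is satisfiable, an $(\alpha,\beta)$-approximation for the instance of Lemma \ref{lem:gap} uses a set that is not pure. This decides satisfiability.
\end{proof}

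\subsection{Uniform improvement}\label{sec:uni}

The next algorithm attains $\alpha^*$ for unit costs. We analyse it for arbitrary costs, where it also loses the gain of one element.

\subsubsection{The Algorithm}

For $\lambda\ge0$ let $U_\lambda=\{e:g_e\ge\lambda c_e\}$. Put $w_e=h_e+\eta\lambda c_e$ for $e\in U_\lambda$, and $w_e=l_e$ otherwise. Thus $w_e$ is the better of these two numbers, and it is nonnegative. If the oracle returns $X$, we call $(X,X\cap U_\lambda)$ the \emph{solution at $\lambda$}. Let $D$ be the denominator of $r$ and let $C=c(E)$.

\begin{enumerate}
\item If the solution at $0$ costs at most $rB$, use it as both candidates and go to step 3.
\item Start with $\lambda_2=0$ and $\lambda_1=1+\max_eg_e$. The solution at $\lambda_1$ costs $0$. Bisect, keeping a solution of cost at most $rB$ at $\lambda_1$ and one of cost more than $rB$ at $\lambda_2$, until $\lambda_1-\lambda_2<1/(DC^2)$. These two solutions are the candidates.
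\item \emph{Trim} each candidate $(X,S)$: order $S$ by nonincreasing $g_e/c_e$, with zero costs first, and keep the longest prefix of cost at most $\beta B$. Return the better result.
\end{enumerate}

\subsubsection{Correctness and Running Time}

Let $v_1,v_2$ be the values and $C_1,C_2$ the costs of the candidates before trimming.

\begin{lemma}\label{lem:two}
There are $\theta_1,\theta_2\ge0$ with sum $1$ such that $\theta_1C_1+\theta_2C_2\le rB$ and $\eta(\theta_1v_1+\theta_2v_2)\le\eta r\OPT$.
\end{lemma}
\begin{proof}
If $(X^*,S^*)$ is optimal, then $\eta w(X^*)\le\eta\OPT+\lambda B$. A solution at $\lambda$ with value $v$ and cost $c$ has $w(X)=v+\eta\lambda c$. The oracle's guarantee therefore gives
\begin{equation}\label{eq:lag}
\eta(v-r\OPT)\le\lambda(rB-c).
\end{equation}
Taking $\lambda=0$ settles the case of step 1. Otherwise let $\theta_2=(rB-C_1)/(C_2-C_1)$, so that the average cost is exactly $rB$. Averaging \eqref{eq:lag} gives
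\[
\eta(\theta_1v_1+\theta_2v_2-r\OPT)\le(\lambda_1-\lambda_2)\,\theta_2\,(C_2-rB)<\frac1{DC}.
\]
The left side is an integer multiple of $\frac1{D(C_2-C_1)}\ge\frac1{DC}$, so it is at most $0$.
\end{proof}

\begin{lemma}\label{lem:trim}
Let $B>0$ and $\Gamma=\max_eg_e$. Trimming a solution of value $v$ and cost $x\beta B$ gives a value $v'$ with $\eta v'\le\eta\varphi(x)v+\Gamma$. If all costs are $1$ and $\beta B$ is an integer, the term $\Gamma$ can be omitted.
\end{lemma}
\begin{proof}
Nothing changes if $x\le1$, so let $x>1$. By the ordering, a prefix of $S$ of cost at least $\beta B$ has gain at least $g(S)/x$. The retained prefix reaches this cost after one more element is added. Under the additional assumption it reaches this cost itself. So the lost gain is at most $(1-1/x)g(S)+\Gamma$, or $(1-1/x)g(S)$ respectively. Finally, $g(S)\le|\sigma-1|h(S)\le\eta(\sigma-1)v$.
\end{proof}

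\begin{lemma}\label{lem:line}
There is an affine function $T$ such that $\eta T$ is nonincreasing, $\eta T(x)\le\eta/\varphi(x)$ for all $x\ge0$, and $T(r/\beta)=r/\alpha^*$.
\end{lemma}
\begin{proof}
In the first case of \eqref{eq:alpha} take $T(x)=1-\kappa x$. Since $\eta\kappa>0$, the inequality is immediate for $x\le1$ and follows from \eqref{eq:id} for $x\ge1$.

In the second case, $\eta=1$ and $r/\beta>x_0:=1+1/\rho$. On $[1,\infty)$ the function $1/\varphi(x)=x/(\sigma x-\sigma+1)$ is convex and decreasing. Let $T$ be its tangent at $r/\beta$. Only the inequality on $[0,1]$ remains to be checked. By \eqref{eq:id} the tangent at $x_0$ is $1-\kappa x$. By convexity, the intercept of the tangent decreases as the point of contact moves right. Hence $T(x)\le T(0)\le1$ on $[0,1]$.
\end{proof}

\begin{theorem}\label{thm:basic}
The algorithm takes polynomial time and $O(\Lambda)$ oracle calls. It returns a solution of cost at most $\beta B$ whose value $v$ satisfies $\eta v\le\eta\alpha^*\OPT+\max_eg_e$. If all costs are $1$ and $\beta B$ is an integer, it is an $(\alpha^*,\beta)$-approximation.
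\end{theorem}
\begin{proof}
The bounds on time, calls and cost are clear. If $B=0$, the candidates with $\theta_i>0$ cost nothing, and by Lemma \ref{lem:two} one of them has ratio no worse than $r$. Let $B>0$ and $x_i=C_i/(\beta B)$, so that $\theta_1x_1+\theta_2x_2\le r/\beta$. Let $A\ge0$ be the better of $\varphi(x_1)v_1$ and $\varphi(x_2)v_2$. By Lemmas \ref{lem:two} and \ref{lem:line},
\[
\eta r\OPT\ \ge\ \sum_i\theta_i\,\eta v_i\ \ge\ A\sum_i\theta_i\frac{\eta}{\varphi(x_i)}\ \ge\ A\,\eta T(\theta_1x_1+\theta_2x_2)\ \ge\ \frac{\eta Ar}{\alpha^*}.
\]
Thus $\eta A\le\eta\alpha^*\OPT$, and Lemma \ref{lem:trim} completes the proof.
\end{proof}

\subsection{Arbitrary improvement}\label{sec:arb}

We remove the additive term by guessing the $k$ largest gains of an optimum. For every $G\subseteq E$ with $|G|\le k$ and $c(G)\le B$, form a \emph{residual instance} as follows.
\begin{itemize}
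\item The budget is $B-c(G)$, and $l_e=h_e=c_e=0$ for $e\in G$.
\item Let $\Gamma_G$ be the least original gain in $G$ if $|G|=k$, and $0$ otherwise. For each $e\notin G$ with $g_e>\Gamma_G$, set $h_e=l_e$.
\end{itemize}
The weights still obey the bound $\sigma$, and all gains are at most $\Gamma_G$. Run the algorithm of Section \ref{sec:uni}, and add $G\cap X$ to the upgrades of its output $(X,S)$. The total cost is at most $c(G)+\beta(B-c(G))\le\beta B$. Return the best solution over all $G$.

Maximization needs an adjustment. If $r=1$, we restrict $\F$ to the sets containing $G$, and skip $G$ if there are none. An exact oracle for this family is obtained by adding $1+w(E)$ to the weight of each element of $G$. If $r<1$, we leave $\F$ unchanged and give each $e\in G$ its original $h_e$ as both weights.

\begin{theorem}\label{thm:arb}
The algorithm makes $O(m^k\Lambda)$ oracle calls and takes polynomial time for fixed $k$.
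\begin{enumerate}
\item[(a)] Consider minimization, or maximization with $r=1$. If $\alpha>0$ is no better than $\alpha^*$ and $k=\lceil\frac{\sigma-1}{\alpha-1}\rceil$, it is an $(\alpha,\beta)$-approximation. In particular, for $r=\beta=1$, taking $k=\lceil2+2\sqrt\sigma\rceil$ gives the ratio $\frac{1+\sqrt\sigma}2$.
\item[(b)] For maximization with $r<1$, it is an $(\alpha^*-\frac1k,\beta)$-approximation.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(X^*,S^*)$ be optimal. Take $G$ to be $k$ elements of $S^*$ with the largest gains, or all of $S^*$ if $|S^*|<k$. The upgrades in $S^*\setminus G$ remain available and affordable in the residual instance. In terms of the original weights,
\begin{equation}\label{eq:G}
k\Gamma_G\le g(G)\le|\sigma-1|\,h(G).
\end{equation}

(a) The residual optimum is at least as good as $\OPT-h(G)$. By Theorem \ref{thm:basic}, the final value $v$ satisfies
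\[
\eta v\le\eta h(G)+\eta\alpha\bigl(\OPT-h(G)\bigr)+\Gamma_G
=\eta\alpha\OPT-|\alpha-1|\,h(G)+\Gamma_G .
\]
By \eqref{eq:G} and the choice of $k$, this is at most $\eta\alpha\OPT$.

(b) The residual optimum is at least $\OPT$, and the final value is at least the residual value. So $v\ge\alpha^*\OPT-\Gamma_G$, and $\Gamma_G\le\OPT/k$ by \eqref{eq:G}.
\end{proof}

For minimization the exponent grows with $\sigma$. This cannot be avoided, even if we settle for a ratio $O(\sqrt\sigma)$. The proof hides a set whose cost is exactly the budget, as Doron-Arad, Kulik and Shachnai \cite{DKS} do against membership oracles. Here the set must stay hidden from an optimization oracle.

\begin{theorem}\label{thm:calls}
Consider minimization with $r=1$. Fix $\alpha\ge1$ and $\sigma\ge3\alpha$. A randomized black-box algorithm that finds an $(\alpha,1)$-approximation with probability at least $\frac12$ needs $\Omega(m^{\lfloor\sigma/(3\alpha)\rfloor})$ oracle calls in the worst case, even if all costs are at most $m$.
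\end{theorem}
\begin{proof}
Put $k=\lfloor\sigma/(3\alpha)\rfloor$ and $L=\lceil\sigma\rceil+1$. The elements are $a_i,b_i,u_i$ for $1\le i\le n$. The elements $a_i$ and $b_i$ have $h=1$ and $l=\sigma$, with costs $i$ and $n+1-i$ respectively. The $u_i$ have $l=h=1$ and cost $0$. The budget is $B=k(n+1)$.

Let $\F_0$ contain all $L$-subsets of the $u_i$, and all $2k$-subsets of the $a_i$ and $b_i$ whose total cost exceeds $B$. Every solution of cost at most $B$ on one of these sets has value more than $\sigma$. For a $k$-set $I$ of indices, let $X_I=\{a_i,b_i,u_i:i\in I\}$. Upgrading all of $X_I$ costs exactly $B$ and gives value $3k\le\sigma/\alpha$. So for $\F=\F_0\cup\{X_I\}$, an $(\alpha,1)$-approximation must use $X_I$.

Fix a query $w$ and let $\mu=\min_{Y\in\F_0}w(Y)$. We claim that only $O(1)$ sets $I$ have $w(X_I)<\mu$. We may assume $\mu>0$. Divide the indices with $w(a_i)<\mu$ into $L$ classes according to $\lfloor Lw(a_i)/\mu\rfloor$. Mark the $k$ largest indices of each class, or the whole class if it is smaller. Also mark the indices of the $L$ lightest $u_i$.

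Suppose that $w(X_I)<\mu$ and that some $i\in I$ is unmarked. Then $w(u_i)\ge\mu/L$, since the $L$ lightest of these elements form a set in $\F_0$. The class of $i$ contains $k$ larger indices, so one of them, say $j$, lies outside $I$. Delete the $u$-elements from $X_I$ and replace $a_i$ by $a_j$. The new set costs $B+j-i$, so it belongs to $\F_0$. Its weight is less than $w(X_I)-w(u_i)+\mu/L<\mu$, a contradiction. Hence $I$ consists of marked indices. There are at most $(k+1)L$ of them, which proves the claim.

Choose $I$ uniformly at random. Let the oracle return $X_I$ if $w(X_I)<\mu$, and a fixed optimum of $\F_0$ otherwise. As in the proof of Theorem \ref{thm:hard}(a), an algorithm making $T$ calls succeeds with probability $O(T+1)/\binom nk$. Since $m=3n$, the theorem follows.
\end{proof}

\subsection{Further extensions}\label{sec:ext}

Suppose that each element has several stages $(h_{e,j},c_{e,j})$, as in \cite{SS}, with $l_e$ between $h_{e,j}$ and $\sigma h_{e,j}$ for every $j$. Let $w_e$ be the best of $l_e$ and the numbers $h_{e,j}+\eta\lambda c_{e,j}$. Trimming returns an element to its unimproved weight. The enumeration guesses stages of up to $k$ distinct elements, and disables the stages whose gain exceeds $\Gamma_G$. The proofs then apply unchanged. So Theorem \ref{thm:arb} holds with $m$ replaced by the total number of stages, and the optimal ratio is still $\alpha^*$.

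\section{Improvable cuts, covers and independent sets}\label{sec:cut}

We now let $\F$ be the vertex covers of a bipartite graph (minimization), its independent sets (maximization), or the arc sets meeting every $s$--$t$ path of a digraph (minimization). The last problem asks to reduce capacities, each by a factor of at most $\sigma$, so as to minimize the maximum flow. All three have exact polynomial time oracles, so $\alpha^*$ is taken with $r=1$.

\begin{theorem}\label{thm:cut}
Assume SSEH. For each of the three improvable problems and every constant $\alpha>0$ better than $\alpha^*$, finding an $(\alpha,\beta)$-approximation is NP-hard. This holds even if $c_e=1$ and $l_e=\sigma h_e$ for all $e$.
\end{theorem}

We use the hypothesis only through Manurangsi's hardness result for balanced bicliques, stated here for the bipartite complement. The \emph{density} of a set is the fraction of its side that it occupies.

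\begin{theorem}[Manurangsi \cite{Man}]\label{thm:man}
Assume SSEH. For every $\xi>0$ it is NP-hard to distinguish the following cases for a bipartite graph $H$ with sides $V_1,V_2$ of equal size.
\begin{enumerate}
\item[Yes:] Some $A_1\subseteq V_1$ and $A_2\subseteq V_2$ of density at least $\frac12-\xi$ have no edge between them.
\item[No:] Any $A_1\subseteq V_1$ and $A_2\subseteq V_2$ of density at least $\xi$ have an edge between them.
\end{enumerate}
\end{theorem}

This supplies an even mixture of the two sides. A tensor power converts it into the uneven mixture that Lemma \ref{lem:gap} needs.

\begin{proof}[Proof of Theorem \ref{thm:cut}]
Take $p,\delta$ from Lemma \ref{lem:gap}, choose $q\ge1$ with $2^qp$ an integer, and put $\xi=\delta/q$. Given $H$, form the bipartite graph with sides $V_1^q$ and $V_2^q$, in which two tuples are adjacent if they are adjacent in $H$ in every coordinate. Replace each vertex of $V_2^q$ by $\lceil1/\delta\rceil$ twins. Call the resulting sides $E_1,E_2$ and put $N_i=|E_i|$, so that $N_1\le\delta N_2$. The graph has polynomial size.

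\emph{Yes case.} We may assume $|V_1|\ge1/\xi$, and shrink $A_1,A_2$ so that their densities are within $\xi$ of $\frac12$. Label $u\in V_1^q$ with the $q$-bit integer whose $j$th bit is $1$ exactly when $u_j\in A_1$. Label $v\in V_2^q$, and its twins, with the integer whose $j$th bit is $1$ exactly when $v_j\notin A_2$. Along an edge $uv$, each bit of the label of $u$ is at most the corresponding bit for $v$. So for every integer $0\le\tau\le2^q$, the set
\[
I_\tau=\{u\in E_1:\text{label}(u)\ge\tau\}\cup\{v\in E_2:\text{label}(v)<\tau\}
\]
is independent. On either side, the label of a random vertex is within total variation distance $q\xi=\delta$ of uniform. The densities of $I_\tau$ are therefore within $\delta$ of $1-\tau/2^q$ and $\tau/2^q$. Hence $I_{2^qp}$ is a mixed independent set, and the complement of $I_{2^q(1-p)}$ is a mixed vertex cover.

\emph{No case.} We show by induction on $j$ that any subsets of $V_1^j$ and $V_2^j$ of density at least $j\xi$ contain adjacent tuples. The case $j=1$ is the assumption. For $j>1$, call a first coordinate \emph{heavy} if its fibre in the given subset has density at least $(j-1)\xi$. On each side the heavy vertices have density at least $\xi$, since otherwise the subset would have density less than $\xi+(j-1)\xi$. So two heavy vertices are adjacent in $H$, and the induction hypothesis applies to their fibres.

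Identifying twins does not decrease density. Thus every independent set has density less than $q\xi=\delta$ on some side. Consequently all independent sets are pure for maximization, and all vertex covers are pure for minimization.

By Lemma \ref{lem:gap}, testing whether an $(\alpha,\beta)$-approximate solution uses a pure set distinguishes the two cases. This proves the theorem for independent sets and vertex covers.

For cuts, take the vertex cover instance and direct its edges from $E_1$ to $E_2$. Add arcs from $s$ to each vertex of $E_1$ and from each vertex of $E_2$ to $t$, carrying the weights and cost of that vertex. Give the middle arcs unit cost, $l=\sigma h$, and an improved weight larger than $\alpha$ times the total unimproved vertex weight. Neither an optimal nor an $\alpha$-approximate solution uses a middle arc. The cuts without middle arcs are exactly the vertex covers.
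\end{proof}

Together with Theorem \ref{thm:arb}(a), this determines the threshold.

\begin{corollary}
For fixed $\sigma$ and arbitrary costs, each of the three problems has a polynomial time $\frac{1+\sqrt\sigma}2$-approximation within the budget. Under SSEH, every better constant is NP-hard.
\end{corollary}

\noindent{\bf Remark} The second case of \eqref{eq:alpha} also occurs for a classical problem. Weighted vertex cover in general graphs has a $2$-oracle, so Theorem \ref{thm:arb} gives the ratio $1+\sigma$ within the budget. Khot and Regev \cite{KR} showed that, for every $\delta>0$, it is Unique-Games-hard to distinguish $n$-vertex graphs with a cover of size $(\frac12+\delta)n$ from those with no cover of size $(1-\delta)n$. Put $h_e=c_e=1$, $l_e=\sigma$ and $B=\lceil(\frac12+\delta)n\rceil$. The optimum is at most $(\frac12+\delta)n$ in the first case and at least $(\frac{1+\sigma}2-O(\delta))n$ in the second. So every constant below $1+\sigma$ is Unique-Games-hard.

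\section{Concluding Remarks}

Three questions remain. Our reduction for cuts uses directed arcs, and we do not know the threshold for undirected $s$--$t$ cuts. Theorem \ref{thm:calls} concerns black-box algorithms, so for cuts with arbitrary costs the ratio $\frac{1+\sqrt\sigma}2$ might be attainable with an exponent independent of $\sigma$. Finally, we do not know whether the loss of $1/k$ in Theorem \ref{thm:arb}(b) is necessary.

\end{document}
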